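# Lagrangian duality gaps for functions that are cone convexlike for k multipliers at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frenk and Kassay characterized the closely $K$-convexlike functions by an inequality in which one point serves all multipliers of the dual cone, and they derived strong Lagrangian duality for this class under regularity conditions. In this paper we determine how much is lost if the point has to serve only $k$ multipliers at a time. We consider min-max problems for functions with values in a closed pointed convex cone $K$ with nonempty interior in a space of dimension $m\ge k$, and we study the largest possible ratio of the primal to the dual value. For the nonnegative orthant this ratio equals $m/k$. For the positive semidefinite matrices of order $n$ it is at least $n/\sqrt{2k}$ and at most a constant times $n\log(2k)/\sqrt k$. For every product of semidefinite cones of total order $n$ it equals $n/k+\sqrt{m/k}$ up to a logarithmic factor. The main tool is a geometric result: every closed convex set of positive semidefinite matrices of order $n$ containing the identity has a face of dimension less than $k$ containing a matrix of operator norm $O(n\log(2k)/\sqrt k)$.

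## 1 Introduction.

Let $E$ be a Euclidean space of dimension $m$, let $K\subseteq E$ be a closed pointed convex cone with dual cone $K^*$, and let $e\in int(K)$. Given a nonempty set $D$ and a function $G:D\to K$, we study the problem

$$v(P):=\inf\{t: G(x)-te\in -K,\ x\in D,\ t\in\mathbb R\}. \tag{P}$$

With the usual choices of $e$ this means minimizing the largest of $m$ nonnegative functions if $K$ is the orthant, and minimizing a largest eigenvalue if $K$ is the cone $\mathbb S^n_+$ of real positive semidefinite matrices of order $n$. After elimination of $t$, the Lagrangian dual reads

$$v(D):=\sup\Big\{\inf_{x\in D}\langle\lambda,G(x)\rangle:\ \lambda\in K^*,\ \langle\lambda,e\rangle=1\Big\}, \tag{D}$$

and $0\le v(D)\le v(P)<\infty$.

The results of Frenk and Kassay (cf. [12], Theorem 25) give $v(P)=v(D)$ whenever $G$ is closely $K$-convexlike, that is, whenever $cl(G(D)+K)$ is convex. They also express this property through multipliers, in the spirit of Fan [11]. It holds if and only if for all $x_1,x_2\in D$, $0<\alpha<1$ and $\epsilon>0$ some $x_0\in D$ satisfies

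$$\langle\lambda,G(x_0)\rangle\le\alpha\langle\lambda,G(x_1)\rangle+(1-\alpha)\langle\lambda,G(x_2)\rangle+\epsilon \tag{1}$$

for all unit vectors $\lambda\in K^*$ simultaneously (cf. [12], Theorem 12 and relation (30)).

For a single multiplier, relation (1) can always be met. It is therefore natural to ask how far the duality theorem survives if $x_0$ is only required to serve $k$ given multipliers. Many nonconvex functions have this weaker property. By the theorem of Dines [8], every homogeneous quadratic map on a vector space has it with $k=2$. By the rank bound of Barvinok [4] and Pataki [15], every linear function of $XX^\top$, where $X$ ranges over the matrices with $r$ columns, has it with $k=r(r+1)/2$. We denote by $\rho_k$ the best constant in the inequality $v(P)\le\rho_k\,v(D)$ for this class. Some normalization such as $G(D)\subseteq K$ is needed here, since subtracting a multiple of $e$ from $G$ lowers both values by the same amount.

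In Section 2 we express $\rho_k$ through low-dimensional faces of convex sets and show that $\rho_k=m/k$ for the orthant. Section 3 contains the main result. If $K$ is a product of semidefinite cones whose orders add up to $n$, and $1\le k\le m$, then

$$\max\Big\{\frac nk,\sqrt{\frac m{2k}}\Big\}\ \le\ \rho_k\ \le\ c\Big(\frac nk+\sqrt{\frac mk}\,\log_2\big(2\min\{k,m/k\}\big)\Big) \tag{2}$$

with $c$ an absolute constant. The lower bounds come from examples satisfying relation (1) with $\epsilon=0$ for any $k$ multipliers. For $K=\mathbb S^n_+$ the example is the quadratic map $X\mapsto XX^\top$ on a sphere. Thus, up to a logarithm, no function in the class has a larger gap than this map. We do not know whether the logarithm is needed.

We have not found the constants $\rho_k$ in the literature, but several lines of work are close. Fan's condition for all finite sets of multipliers appears in minimax theory (cf. [13]), and closed sets with convex projections are studied in [3]. The gap estimates of Aubin and Ekeland and their refinements (cf. [2], [6]) rely on a separable structure, which is absent here. The nearest quantitative results are those of Dobbins [9], Blagojević, Frick and Ziegler [7] and Dobbins and Frick [10], who write a point of a polytope as a barycenter of points in low-dimensional faces. The underlying dimension count gives $\rho_k\le\lceil m/k\rceil$, and this cannot be improved in terms of $m$ and $k$ alone. For $\mathbb S^n_+$ and $k\le n/2$ it is weaker than the bound $\rho_k\le n$, which needs no convexity at all. For $k=n$ it leaves open all orders between $\sqrt n$ and $n$, whereas relation (2) gives $O(\sqrt n\log n)$.

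## 2 On k-wise convexlike functions and faces of convex sets.

Throughout, $K$ and $e$ are as in the introduction and $1\le k\le m$. We write $y\le_K z$ for $z-y\in K$. For $y\in K$ we put $\|y\|_e:=\min\{t:y\le_K te\}$. This function is continuous and monotone on $K$, and $v(P)=\inf_{x\in D}\|G(x)\|_e$.

**Definition 1** *A function $G:D\to E$ is called closely $(K,k)$-convexlike if for all $\lambda_1,\dots,\lambda_k\in K^*$, $x_1,x_2\in D$, $0<\alpha<1$ and $\epsilon>0$ there is an $x_0\in D$ satisfying relation (1) for $\lambda=\lambda_1,\dots,\lambda_k$. It is called $(K,k)$-convexlike if this holds with $\epsilon=0$. The constant $\rho_k(K,e)$ is the smallest $\rho\ge1$ such that $v(P)\le\rho\,v(D)$ for all nonempty sets $D$ and all closely $(K,k)$-convexlike $G:D\to K$.*

Lemma 4 below shows that this constant is finite. With $\Lambda y:=(\langle\lambda_i,y\rangle)_{i\le k}$, the first property says that

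$$cl(\Lambda G(D)+\mathbb R^k_+)\text{ is convex for all }\lambda_1,\dots,\lambda_k\in K^* \tag{3}$$

(cf. [12], relation (3)). If the linear automorphisms of $K$ act transitively on $int(K)$, then $\rho_k(K,e)$ does not depend on $e$ and we write $\rho_k(K)$. This applies to all products of semidefinite cones, including the orthant.

For a closed convex set $C$ and $y\in C$ consider the linear subspace

$$L_C(y):=\{w: y+sw\in C\text{ and }y-sw\in C\text{ for some }s>0\}.$$

The set $C\cap(y+L_C(y))$ is the smallest face of $C$ containing $y$ (cf. [16], Section 18). Hence

$$sk_k(C):=\{y\in C:\dim L_C(y)<k\}$$

is the union of the faces of dimension less than $k$. All our examples come from the following observation.

**Lemma 2** *Let $B$ be compact and convex with $e\in B\subseteq K$. The identity map on $D=sk_k(B)$ is $(K,k)$-convexlike and has $v(D)\le1$. Consequently*

$$\rho_k(K,e)\ge\inf\{\|y\|_e:y\in sk_k(B)\}.$$

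*Proof.* Let $y=\alpha x_1+(1-\alpha)x_2$ with $x_1,x_2\in D$. Choose an extreme point $x_0$ of the set

$$\{z\in B:\langle\lambda_i,z\rangle=\langle\lambda_i,y\rangle\text{ for }i<k\}$$

at which $\langle\lambda_k,\cdot\rangle$ attains its minimum over this set. Then $\Lambda x_0\le\Lambda y$. By extremality no nonzero vector of $L_B(x_0)$ is orthogonal to $\lambda_1,\dots,\lambda_{k-1}$, and so $x_0\in D$. Finally, $D$ contains the extreme points of $B$, which gives $\inf_{x\in D}\langle\lambda,x\rangle\le\langle\lambda,e\rangle$ for every $\lambda$. $\square$

The converse rests on a technical result proved in the Appendix.

**Lemma 3** *Suppose that every closed convex set $C$ with $e\in C\subseteq K$ has a point $y\in sk_k(C)$ with $\|y\|_e\le\rho$. Then $\rho_k(K,e)\le\rho$.*

*Proof.* Let $G:D\to K$ be closely $(K,k)$-convexlike, let $C$ be the closed convex hull of $G(D)+K$, and let $\tau>v(D)$. If $\tau e\notin C$, some $\lambda\ne0$ satisfies $\tau\langle\lambda,e\rangle<\inf_{y\in C}\langle\lambda,y\rangle$. Such a $\lambda$ belongs to $K^*$, and scaling it to $\langle\lambda,e\rangle=1$ gives $v(D)>\tau$. Hence $\tau e\in C$.

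The hypothesis, applied to $\tau^{-1}C$, yields $y\in sk_k(C)$ with $\|y\|_e\le\rho\tau$. By Theorem 13 we have $y\in cl(G(D)+K)$, and so $v(P)\le\rho\tau$. Now let $\tau\downarrow v(D)$. $\square$

For comparison we record what the dimension alone gives. The argument is the usual Shapley–Folkman count. Much more is known about barycenters in polytopes (cf. [10], Theorem 1.1).

**Lemma 4** *It holds that $\rho_k(K,e)\le\lceil m/k\rceil$.*

*Proof.* Let $q=\lceil m/k\rceil$, let $C$ be as in Lemma 3, and let $\tau\in[0,1]$ be minimal with $\tau e\in C$. The point $\tau e$ is not interior to $C$, so it lies on a supporting hyperplane $H$. Take an extreme point $(y_1,\dots,y_q)$ of the nonempty compact convex set

$$\{(y_1,\dots,y_q)\in(C\cap H)^q:\ y_1+\dots+y_q=q\tau e\}.$$

The spaces $L_C(y_i)$ are parallel to $H$, and by extremality their sum is direct. Their dimensions therefore add up to at most $m-1<qk$. Thus some $y_i$ lies in $sk_k(C)$, and $y_i\le_K qe$. $\square$

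**Example 5** *The bound of Lemma 4 is attained for all $m$ and $k$. We use products of simplices, as in [10]. Let $q=\lceil m/k\rceil$, and let $B$ be the product of $k$ simplices of dimension $q-1$ and a cube of dimension $m-1-k(q-1)$. Place $B$ in a hyperplane missing the origin, let $K$ be the closed cone it generates, and let $e$ be its centroid. Every $y\in sk_k(B)$ is a vertex in one of the $k$ simplex factors. The corresponding barycentric coordinate defines a $\lambda\in K^*$ with $\langle\lambda,y\rangle=1$ and $\langle\lambda,e\rangle=1/q$. Hence $\|y\|_e\ge q$, and Lemma 2 applies.*

For the orthant the rounding in Lemma 4 disappears. The lower bound below is the simplex computation of [10], Lemma 3.2. The upper bound counts active constraints, as in iterated rounding (cf. [14]).

**Theorem 6** *For $1\le k\le m$ it holds that $\rho_k(\mathbb R^m_+)=m/k$.*

*Proof.* Let $e=(1,\dots,1)$. For $B=\{y\ge0:\sum_i y_i=m\}$, a point of $sk_k(B)$ has at most $k$ nonzero coordinates. Lemma 2 gives $\rho_k\ge m/k$.

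Conversely, let $C$ be as in Lemma 3 and let $Q=C\cap[0,m/k]^m$. Choose an extreme point $y$ of $Q$ that minimizes $\sum_i y_i$ over $Q$. Since $e\in Q$, the set $A=\{i:y_i=m/k\}$ has at most $k$ elements. By extremality, a vector of $L_C(y)$ that vanishes on $A$ is zero. Hence $\dim L_C(y)\le|A|\le k$.

Suppose that $\dim L_C(y)=k$. Then $|A|=k$, so $y$ vanishes outside $A$, and the same holds for every vector of $L_C(y)$. Therefore $L_C(y)$ consists of all vectors supported on $A$. We can then decrease a coordinate of $y$ within $Q$, a contradiction. Thus $y\in sk_k(C)$, and Lemma 3 applies. $\square$

## 3 Semidefinite cones, matrix entropy and the duality gap.

In this section $K=\mathbb S^{d_1}_+\times\dots\times\mathbb S^{d_p}_+$. The elements of $E$ are block diagonal symmetric matrices $Y=(Y_b)_{b\le p}$. We take $e=I$, so that $\|Y\|_e$ is the operator norm $\|Y\|$. Put

$$n:=\sum_b d_b,\qquad M:=\sum_b d_b^2.$$

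Since $m=(M+n)/2$, we have $n\le m\le M\le2m$. We begin with the lower bound, which uses the face count behind the Barvinok–Pataki bound (cf. [4], [15]).

**Lemma 7** *It holds that $\rho_k(K)\ge\max\{n/k,\sqrt{M/(2k)}\}$.*

*Proof.* For positive weights $w_b$ let $B=\{Y\in K:\sum_b w_b\operatorname{tr}Y_b=\sum_b w_bd_b\}$. Let $Y\in B$ have blocks of ranks $r_b$. The space $L_B(Y)$ consists of all $W$ such that $\sum_b w_b\operatorname{tr}W_b=0$ and the range of each $W_b$ lies in that of $Y_b$. Hence

$$Y\in sk_k(B)\iff\sum_b r_b(r_b+1)/2\le k. \tag{4}$$

Moreover, $\sum_b w_bd_b\le\|Y\|\sum_b w_br_b$. Let $Y\in sk_k(B)$. For $w_b=1$ relation (4) gives $\sum_b r_b\le k$, and so $\|Y\|\ge n/k$. For $w_b=d_b$ it gives $\sum_b d_br_b\le\sqrt{2kM}$ by the Cauchy–Schwarz inequality, and so $\|Y\|\ge\sqrt{M/(2k)}$. Now apply Lemma 2. $\square$

For a single block, let $r$ be the largest integer with $r(r+1)/2\le k$. Then $sk_k(B)$ is the range of $G(X)=nXX^\top$ on the Frobenius unit sphere of $\mathbb R^{n\times r}$. This quadratic problem has $v(P)=n/r$ and $v(D)=1$.

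The proof of Theorem 6 does not give a matching upper bound. For a single block the constraint $Y\preceq tI$ may have $n/t$ active eigenvalues, and keeping each of them fixed takes up to $n$ linear equations. This leads to faces of dimension about $n^2/t$, whereas we need about $n^2/t^2$.

We therefore proceed in two stages. First we maximize a convex function of entropy type minus a penalty on the norm. The second order condition at the maximizer $Z$ bounds a weighted Frobenius norm on the face of $Z$. Then we group the eigenvalues of $Z$ by size and impose a separate upper bound on each group. The weights make active eigenvalues rare in the groups of large dimension, which is where they are expensive.

For a symmetric matrix $A$ and a subspace $V$ we write $A[V]$ for the compression of $A$ to $V$. The Frobenius norm is denoted by $\|\cdot\|_F$. For $\eta>0$ put

$$\psi_\eta(z):=(z+\eta)\ln(1+z/\eta)-z,\qquad z>-\eta.$$

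Then $\psi_\eta'(z)=\ln(1+z/\eta)$ and $\psi_\eta''(z)=1/(z+\eta)$, and

$$0\le\psi_\eta(z)\le z\ln(1+z/\eta)\quad\text{for }z\ge0. \tag{5}$$

**Lemma 8** *Let $Z\in\mathbb S^d_+$ and let $X$ be symmetric of order $d$.*

*(a) If $\mathbb R^d$ is the orthogonal sum of subspaces $V_j$, then $\|Z\|\le\sum_j\|Z[V_j]\|$.*

*(b) Let $t>0$ and let $U$ be spanned by the eigenvectors of $Z$ with eigenvalue greater than $t/2$. If $X[U]=0$, then $\lambda_{\max}(Z+X)\le\max\{\|Z\|,t\}+2\|X\|^2/t$.*

*(c) If the subspaces $V_j$ are mutually orthogonal and invariant under $Z$, and $a_j\ge\max\{\eta,\|Z[V_j]\|\}$, then*

$$\frac{d^2}{ds^2}\operatorname{tr}\psi_\eta(Z+sX)\Big|_{s=0}\ \ge\ \sum_j\frac{\|X[V_j]\|_F^2}{2a_j}.$$

*Proof.* (a) Let $P_j$ be the orthogonal projection onto $V_j$. Then $Z=\sum_jZ^{1/2}P_jZ^{1/2}$ and $\|Z^{1/2}P_jZ^{1/2}\|=\|P_jZP_j\|$.

(b) Put $\tau=\max\{\|Z\|,t\}$ and write a unit vector as $v=u+w$ with $u\in U$ and $w\perp U$. Then $v^\top Zv\le\tau-\frac t2\|w\|^2$, while $v^\top Xv=(2u+w)^\top Xw\le2\|X\|\|w\|$. Add these bounds and maximize over $\|w\|$.

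(c) Take an orthonormal eigenbasis of $Z$ that contains a basis of each $V_j$, and let $z_i$ be the eigenvalues. The first derivative is $\operatorname{tr}(\psi_\eta'(Z+sX)X)$. By the Daleckii–Krein formula (cf. [5], Section V.3), the second derivative at $0$ equals

$$\sum_{i,l}\frac{\psi_\eta'(z_i)-\psi_\eta'(z_l)}{z_i-z_l}\,X_{il}^2,$$

where the quotient means $\psi_\eta''(z_i)$ if $z_i=z_l$. By the mean value theorem every quotient is at least $1/(\eta+\max\{z_i,z_l\})$. It remains to discard the terms whose two basis vectors do not lie in a common $V_j$. $\square$

We can now prove the geometric result on which the upper bound rests.

**Theorem 9** *Let $t\ge1$ and let $J$ be a positive integer such that*

$$2^J\ge1+\min\{k,3t\}\qquad\text{and}\qquad 1+\frac nt+\frac{2500\,mJ^2}{t^2}\le k. \tag{6}$$

*Then every closed convex set $C$ with $I\in C\subseteq K$ has a point $Y\in sk_k(C)$ with $\|Y\|\le5t$.*

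*Proof.* Consider the compact convex set

$$Q:=\{Y\in C:\ \operatorname{tr}Y\le n,\ \operatorname{tr}Y_b\le\max\{d_b,t\}\text{ for all }b\},$$

which contains $I$. Call a block *large* if $d_b>t$. The other blocks of any $Y\in Q$ have norm at most $t$. Let $N(Y)$ be the maximum of $\|Y_b\|$ over the large blocks, with $N(Y)=0$ if there are none.

*Step 1: the choice of a face.* For large $b$ put $\eta_b:=\max\{1,d_b/k\}$, and define

$$\Psi(Y):=\sum_{b\text{ large}}d_b\operatorname{tr}\psi_{\eta_b}(Y_b),\qquad \Phi(Y):=\Psi(Y)-\frac{MJ}t\max\{N(Y),t\}.$$

If $Y\in Q$ and $N(Y)\le3t$, then every eigenvalue $z$ of a large block $Y_b$ is at most $\min\{d_b,3t\}$. Hence

$$1+z/\eta_b\le1+\min\{k,3t\}\le2^J, \tag{7}$$

and relation (5) gives $0\le\Psi(Y)\le MJ\ln2<MJ$. Let $Z$ maximize $\Phi$ over $\{Y\in Q:N(Y)\le3t\}$. Since $\Phi(Z)\ge\Phi(I)\ge-MJ$, we obtain

$$N(Z)<2t. \tag{8}$$

*Step 2: grouping the eigenvalues.* Fix a large block $b$. Let $U_b$ be spanned by the eigenvectors of $Z_b$ with eigenvalue greater than $t/2$. Then

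$$\dim U_b\le2d_b/t. \tag{9}$$

Put $a_{bj}:=2^j\eta_b$ for $0\le j\le J$. Let $V_{b0}$ be spanned by the eigenvectors of $Z_b$ in $U_b^\perp$ with eigenvalue at most $a_{b0}$. For $j\ge1$ let $V_{bj}$ be spanned by those in $U_b^\perp$ with eigenvalue in $(a_{bj}/2,a_{bj}]$. By relation (7) the orthogonal sum of these spaces is $U_b^\perp$.

From now on $(b,j)$ ranges over the pairs with $b$ large and $V_{bj}\ne\{0\}$. For $A\in E$ we abbreviate $A_b[V_{bj}]$ to $A_{bj}$. Define

$$\nu_{bj}:=\min\{\dim V_{bj},k\},\qquad\mu_{bj}:=a_{bj}\nu_{bj}/d_b.$$

We claim that for every large $b$

$$\sum_j\mu_{bj}\le3\qquad\text{and}\qquad\sum_j\|Z_{bj}\|\le\frac{3t}2. \tag{10}$$

The first bound holds because $\mu_{b0}\le\eta_b\min\{d_b,k\}/d_b=1$, while $a_{bj}\nu_{bj}\le2\operatorname{tr}Z_{bj}$ for $j\ge1$. For the second, let $j^*$ be the largest index that occurs. Its term is at most $t/2$. If $j^*\ge1$, then $a_{bj^*}<t$, so the other terms add up to at most $\sum_{j<j^*}a_{bj}<t$.

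*Step 3: the second order condition.* Let

$$\mathcal L:=\{X\in L_Q(Z):\ X_b[U_b]=0\text{ for all large }b\},$$

and let $X\in\mathcal L$. By relation (8), for small $s$ both matrices $Z\pm sX$ are admissible in Step 1. They are positive semidefinite, so Lemma 8(b) gives

$$\max\{N(Z\pm sX),t\}\le\max\{N(Z),t\}+2s^2N(X)^2/t.$$

Since $\Phi(Z\pm sX)\le\Phi(Z)$, it follows that

$$\Psi(Z+sX)+\Psi(Z-sX)-2\Psi(Z)\le4MJs^2N(X)^2/t^2.$$

Divide by $s^2$, let $s\to0$ and apply Lemma 8(c). Using $d_b/a_{bj}=\nu_{bj}/\mu_{bj}$, we obtain

$$\sum_{b,j}\frac{\nu_{bj}}{\mu_{bj}}\|X_{bj}\|_F^2\le\frac{8MJ\,N(X)^2}{t^2}\qquad\text{for every }X\in\mathcal L. \tag{11}$$

*Step 4: the choice of $Y$.* Put $\delta_{bj}:=t\sqrt{\mu_{bj}/(6J)}$. There are at most $J+1\le2J$ indices $j$ for each $b$. Relation (10) and the Cauchy–Schwarz inequality therefore give $\sum_j\delta_{bj}\le t$. The set

$$R:=\{X\in\mathcal L:\ Z+X\in Q,\ X_{bj}\preceq\delta_{bj}I\text{ for all }(b,j)\}$$

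is compact and convex, and it contains $0$. Let $X$ be an extreme point of $R$ and put $Y:=Z+X$. By Lemma 8(a) and relations (8) and (10), every large block satisfies

$$\|Y_b\|\le\|Z_b[U_b]\|+\sum_j(\|Z_{bj}\|+\delta_{bj})\le2t+\frac{3t}2+t\le5t.$$

Thus $\|Y\|\le5t$. Since $-Z\preceq X\preceq Y$, we also have $N(X)\le5t$.

Let $\sigma_{bj}\ge0$ be the dimension of the kernel of $\delta_{bj}I-X_{bj}$ in $V_{bj}$. Then $\|X_{bj}\|_F^2\ge\sigma_{bj}\delta_{bj}^2$, and relation (11) yields

$$\sum_{b,j}\sigma_{bj}\nu_{bj}\le\frac{1200\,MJ^2}{t^2}. \tag{12}$$

By relation (6) and $M\le2m$, the right-hand side is less than $k$. Hence $\sigma_{bj}\ge1$ implies $\nu_{bj}<k$, that is, $\nu_{bj}=\dim V_{bj}$.

*Step 5: the dimension of the face of $Y$.* Consider the following homogeneous linear conditions on $W\in L_C(Y)$:

(i) $\operatorname{tr}W=0$, and $\operatorname{tr}W_b=0$ for every block with $\operatorname{tr}Y_b=\max\{d_b,t\}$;

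(ii) $W_b[U_b]=0$ for every large block;

(iii) $W_{bj}$ vanishes on the kernel of $\delta_{bj}I-X_{bj}$ for every $(b,j)$.

Since $\operatorname{tr}Y\le n$, condition (i) consists of at most $1+n/t$ equations. By relation (9), condition (ii) consists of at most $4M/t^2$ equations. Condition (iii) consists of at most $\sum_{b,j}\sigma_{bj}\dim V_{bj}$ equations, and this sum is bounded by relation (12). The total number is therefore at most

$$1+\frac nt+\frac{2408\,mJ^2}{t^2}<k.$$

It remains to show that these conditions force $W=0$. By (i) we have $Y\pm sW\in Q$ for small $s$. The midpoint $Y$ lies in the face $Q\cap(Z+L_Q(Z))$ of $Q$, so both endpoints lie in it as well. Together with (ii), this shows $X\pm sW\in\mathcal L$.

By (iii) and symmetry, $W_{bj}$ acts only on the orthogonal complement of the kernel of $\delta_{bj}I-X_{bj}$. On that complement $\delta_{bj}I-X_{bj}$ is positive definite. Hence $X\pm sW\in R$ for small $s$, and the extremality of $X$ gives $W=0$. We conclude that $\dim L_C(Y)<k$. $\square$

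Choosing the parameters gives the main result. No effort has been made to optimize the constants.

**Theorem 10** *Let $K$ be a product of semidefinite cones of total order $n$ and dimension $m$. Let $1\le k\le m$ and $\ell:=\log_2(2\min\{k,m/k\})$. Then*

$$\max\Big\{\frac nk,\sqrt{\frac m{2k}}\Big\}\ \le\ \rho_k(K)\ \le\ \frac{20n}k+12000\,\ell\sqrt{\frac mk}. \tag{13}$$

*Moreover, every closed convex set $C$ with $I\in C\subseteq K$ has a point in $sk_k(C)$ whose norm is at most the right-hand side of (13). For a single block,*

$$\frac n{\sqrt{2k}}\ \le\ \rho_k(\mathbb S^n_+)\ \le\ 12020\,\frac{n\,\ell}{\sqrt k}. \tag{14}$$

*Proof.* The lower bounds follow from Lemma 7. For a single block $m\le n^2$, and since $\ell\ge1$, the upper bound in (14) follows from that in (13). By Lemma 3 it therefore suffices to prove the statement about $C$.

If $k\le3$, take an extreme point of the compact face of $C$ on which the trace is minimal. It lies in $sk_1(C)$, and its norm is at most $n\le3n/k$.

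If $k\ge4$, put

$$a:=\min\{k,m/k\},\qquad h:=\lceil\ell\rceil,\qquad J:=12h,\qquad t:=\frac{4n}k+100J\sqrt{\frac mk}.$$

Each of the three summands in the second inequality of (6) is then at most $k/4$. Moreover, $2^J=2^h2^{11h}\ge4096\,ah$. If $a=k$, this exceeds $1+k$. If $a=m/k$, then $t\le104Ja$, and so $1+3t\le313Ja=3756\,ah\le2^J$. Thus Theorem 9 applies. Since $J\le24\ell$, the number $5t$ is at most the right-hand side of (13). $\square$

The two sides of (13) agree up to a constant factor whenever the orders $d_b$, or $k$, or $m/k$ remain bounded. The next example shows that the construction of Lemma 7 is not always exactly extremal.

**Example 11** *Let $n=2d$, and let $B$ consist of the positive semidefinite matrices $I+X$ with*

$$X=\begin{pmatrix}A_1&A_2\\A_2&-A_1\end{pmatrix},\qquad A_1,A_2\text{ symmetric of order }d.$$

*Such an $X$ anticommutes with $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, so its spectrum is symmetric about $0$. Hence $B$ is compact of dimension $d(d+1)$, and all its relative boundary points have norm $2$. Since $m=2d^2+d$, Lemmas 2 and 4 give*

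$$\rho_k(\mathbb S^{2d}_+)=2\qquad\text{for }d^2+d/2\le k\le d^2+d.$$

*In this range the ratio $n/r$ of the quadratic problem following Lemma 7 tends to $\sqrt2$ as $d\to\infty$.*

Finally we return to problems with a separate objective function, the form used in [12]. If $(G,f)$ is closely $K\times\mathbb R_+$-convexlike and the problem is feasible, the dual value can be approached by arbitrarily small perturbations of the constraint (cf. [12], Theorem 24). With $k$ multipliers the following remains true. Note that Theorem 10 also applies to $K\times\mathbb R_+$.

**Corollary 12** *Let $K$ be a product of semidefinite cones and $y_0\in int(K)$. Let $(G,f):D\to K\times\mathbb R_+$ be closely $(K\times\mathbb R_+,k)$-convexlike, and suppose that*

$$v^*:=\sup_{\lambda\in K^*}\ \inf_{x\in D}\big(f(x)+\langle\lambda,G(x)-y_0\rangle\big)$$

*is finite. Then for every $\rho>\rho_k(K\times\mathbb R_+)$*

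$$\inf\{f(x):x\in D,\ G(x)\le_K\rho y_0\}\le\rho v^*.$$

*Proof.* Clearly $v^*\ge0$. For $\lambda\in K^*$ and $\lambda_0>0$ we have

$$\inf_{x\in D}\big(\langle\lambda,G(x)\rangle+\lambda_0f(x)\big)\le\langle\lambda,y_0\rangle+\lambda_0v^*.$$

Since $f\ge0$, letting $\lambda_0\downarrow0$ extends this to $\lambda_0=0$. Hence for every $\epsilon>0$, problem (D) for the function $(G,f)$ and the point $e=(y_0,v^*+\epsilon)$ has value at most $1$. By Definition 1 some $x\in D$ satisfies $G(x)\le_K\rho y_0$ and $f(x)\le\rho(v^*+\epsilon)$. Now let $\epsilon\downarrow0$. $\square$

Taking $f=0$ and $y_0=I$ in the examples of Lemma 7 shows that the relaxed problem can be infeasible for every $\rho$ below the lower bound in (13).

## 4 Appendix

Here we prove the result used in Lemma 3. For ordinary projections, without an ordering cone, the connection between convex projections and faces is studied in [3]. Our additional difficulty is that only multipliers from $K^*$ are available.

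We use the following theorem of Asplund [1]. Let $B\subseteq E$ be compact and convex with nonempty interior, let $1\le j\le m$, and let $y\in sk_j(B)$. Then $y$ is a limit of points $y_i\in B\cap H_i$, where each $H_i$ is a supporting hyperplane of $B$ with $\dim(B\cap H_i)<j$.

**Theorem 13** *Let $K$ be a closed pointed convex cone with nonempty interior, and let $1\le k\le m$. If $G:D\to K$ is closely $(K,k)$-convexlike and $C$ is the closed convex hull of $G(D)+K$, then $sk_k(C)\subseteq cl(G(D)+K)$.*

*Proof.* Put $S=G(D)$ and $T=cl(S+K)$. Then $C\subseteq K$, $C+K=C$ and $T+K=T$. We show $sk_j(C)\subseteq T$ for $0\le j\le k$ by induction, starting from $sk_0(C)=\emptyset$. Let $1\le j\le k$ and assume $sk_{j-1}(C)\subseteq T$.

We first show that $T$ contains every nonempty exposed face $F$ of $C$ with $\dim F<j$. Let $F$ be the set of minimizers of $\langle\lambda,\cdot\rangle$ over $C$, where necessarily $\lambda\in K^*$. Let $y\in F$.

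Suppose that $\lambda\notin int(K^*)$. Then some nonzero $w\in K$ is orthogonal to $\lambda$, and $F+w\subseteq F$. Since $K$ is closed and pointed, there is a largest $s\ge0$ with $y':=y-sw\in F$. The space $L_C(y')$ is contained in the direction space of $F$ and does not contain $w$. Hence $y'\in sk_{j-1}(C)\subseteq T$, and so $y\in T$.

Suppose next that $\lambda\in int(K^*)$. Choose vectors $\pi_1,\dots,\pi_{k-1}$, some possibly zero, that span the direction space of $F$. Put $\pi_k:=-\sum_{l<k}\pi_l$. For small $\epsilon>0$ the vectors $\lambda_l:=\lambda+\epsilon\pi_l$ belong to $K^*$, and their sum is $k\lambda$. By relation (3) the closed set $cl(\Lambda S+\mathbb R^k_+)$ is convex. It contains $\Lambda(S+K)$, and therefore also $\Lambda y$. Hence there are $z_i\in S$ with

$$\limsup_{i\to\infty}\langle\lambda_l,z_i\rangle\le\langle\lambda_l,y\rangle\qquad\text{for }l=1,\dots,k.$$

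Summing over $l$ shows that $\langle\lambda,z_i\rangle$ is bounded above. As $z_i\in K$ and $\lambda\in int(K^*)$, the sequence has a cluster point $z\in cl(S)\subseteq C$. The numbers $\langle\lambda_l,z-y\rangle$ are nonpositive, while their sum $k\langle\lambda,z-y\rangle$ is nonnegative. So they all vanish. It follows that $z\in F$ and that $z-y$ is orthogonal to every $\pi_l$. Therefore $y=z\in T$.

Now let $y\in sk_j(C)$ be arbitrary and fix $\lambda_0\in int(K^*)$. The set

$$B:=\{z\in C:\langle\lambda_0,z\rangle\le\langle\lambda_0,y\rangle+1\}$$

is compact and convex, has nonempty interior, and coincides with $C$ near $y$. In particular $y\in sk_j(B)$. Take $y_i$ and $H_i$ from Asplund's theorem. For large $i$ the sets $B$ and $C$ coincide near $y_i$. Then $H_i$ supports $C$, and $\dim(C\cap H_i)=\dim(B\cap H_i)<j$. By the first part $y_i\in T$, and since $T$ is closed, $y\in T$. $\square$
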